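\documentclass[a4paper,12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\id}{\mathrm{id}}

\title{\textbf{\Large From dimension six on, asymptotic stability need not equal exponential stability---if you keep your eyes on the \textit{Jacobian}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the smooth vector fields on $\R^n$ for which the origin is globally asymptotically stable (GAS) and has an invertible Jacobian. We show that this space is path-connected for $n\leq 3$ and disconnected for $n\geq 6$. For $n\geq 6$ we also construct such a vector field with the property that every $C^1$-small perturbation making the origin exponentially stable creates a periodic orbit. As an application, every controllable single-input linear system of order at least six has a smooth, globally stabilizing feedback that is not homotopic to a linear one through locally Lipschitz, globally stabilizing feedbacks.
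\end{abstract}

\section{Introduction}
In 1999, Gr\"une, Sontag and Wirth showed that asymptotic stability becomes exponential stability after a change of coordinates that need not be a diffeomorphism at the equilibrium~\cite{GSW99}. Prompted by Conley's converse question on continuation~\cite[p.~83]{Con78}, Jongeneel asked whether one can also pass from the one to the other \textit{gradually}, without ever losing stability, and showed that this is possible for semiflows~\cite{Jon26a}. Kvalheim then showed that it is possible for smooth vector fields on $\R^n$ when $n\neq 4,5$~\cite{Kva25}.

These homotopies place no constraint on the linearization. Suppose, however, that the Jacobian at the equilibrium is invertible. Then only some pairs of imaginary eigenvalues separate the system from exponential stability, and one expects that a little damping moves them to the left. In particular, there seems to be no reason to pass through a singular Jacobian, where an arbitrarily small perturbation can split the equilibrium.

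\medskip
\noindent\textbf{Question:} \textit{Can a globally asymptotically stable equilibrium with an invertible Jacobian be made exponentially stable by a homotopy that preserves both properties? Does a small perturbation suffice?}
\medskip

For smooth vector fields on $\R^n$, both answers are affirmative when $n\leq 3$. We show that both are negative for every $n\geq 6$.
\begin{enumerate}[(i)]
\item There is a smooth GAS vector field with an invertible Jacobian such that every $C^1$-continuous path of GAS vector fields from it to an exponentially stable one passes through a singular Jacobian (Theorem~\ref{thm:main}).
\item There is a smooth GAS vector field $X$ with an invertible Jacobian such that every $C^1$-close vector field for which the origin is exponentially stable has a periodic orbit (Theorem~\ref{thm:lock}). Thus, near $X$, global stability keeps a pair of eigenvalues on the imaginary axis.
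\end{enumerate}
The obstruction behind (i) also applies to feedback. For every controllable single-input linear system of order $n\geq 6$, it yields a smooth stabilizing feedback that cannot be deformed into a linear one (Theorem~\ref{thm:feedback}). That result imposes no condition on Jacobians. Our examples are $C^\infty$ but not analytic, and we leave $n=4,5$ open.

\subsection{Related work}
The closest result is \cite[Thm.~1]{Kva25}: the space of all smooth GAS vector fields is path-connected and simply connected for $n\neq 4,5$. The subspace with a hyperbolic equilibrium is weakly contractible for all $n$~\cite[App.~A]{Kva25}, see also~\cite{Jon26b}. The space we study lies between these two. For homotopies based on convex Lyapunov functions see~\cite{JS24}, and for topological linearization without hyperbolicity see~\cite{KS25}.

With a single pair of imaginary eigenvalues, the link between asymptotic stability at criticality and the direction of the Hopf bifurcation is classical, \textit{e.g.}, see~\cite{MM76,NS79}. Our positive result for $n\leq 3$ is an instance of it. Theorem~\ref{thm:lock} shows that with three pairs, an asymptotically stable equilibrium can force periodic orbits on the \textit{stable} side of every unfolding.

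Several of our tools come from elsewhere. Detecting periodic orbits through the map $x\mapsto\varphi^T(x)-x$ and the first stable homotopy group of spheres is the method of Alexander and Yorke~\cite{AY78}, see also Fuller~\cite{Ful67}. Functions with critical circles belong to Asimov's theory of round handles~\cite{Asi75}, and the configuration of three circles in Example~\ref{ex:six} occurs in Wada's work~\cite{Wad89}. Realizing prescribed dynamics by small perturbations of a periodic flow is in the spirit of~\cite{AK70,NRT78}. In particular, our use of shears and Fourier modes was suggested by Berger, Gourmelon and Helfter~\cite{BGH22}. The task here is to carry out such a construction at all scales around an equilibrium without creating recurrence.

On the side of control, the stabilizing \textit{linear} state feedbacks form a path-connected set, which matters for policy optimization, \textit{e.g.}, see~\cite{BMM19}. Optimization over stable systems is also one of the motivations given in~\cite{Jon26a}.

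\paragraph{Notation} Smooth means $C^\infty$, and a map is \textit{flat} at $0$ when it vanishes there with all its derivatives. Function spaces carry compact-open topologies. We write $|\cdot|$ for the Euclidean norm and $\Sp^{n-1}$ for its unit sphere. Matrices are identified with linear vector fields. The flow of $X$ is $\varphi^t_X$, and $\exp(X):=\varphi_X^1$. A \textit{segment} between two maps is their straight-line homotopy. In the coordinates $x=e^{\eta}\omega$, with $(\eta,\omega)\in\R\times\Sp^{n-1}$, we write $X=(m,W)$ for the vector field
\[
\dot\eta=m,\qquad \dot\omega=W.
\]
A point is \textit{inward} when $W=0$ and $m<0$ there, and \textit{outward} when $W=0$ and $m>0$.

\subsection{Stability}
Let $\mathcal S_n$ be the space of locally Lipschitz vector fields $X$ on $\R^n\setminus\{0\}$ that admit a smooth function $V$ with $\mathrm dV(X)<0$, $V\to-\infty$ at $0$ and $V\to+\infty$ at infinity. We call $V$ a Lyapunov function and give $\mathcal S_n$ the $C^0$ topology. Solutions that reach $0$ are understood to remain there. Suppose that $X$ is continuous on $\R^n$, locally Lipschitz away from $0$ and $X(0)=0$. Then $X\in\mathcal S_n$ if and only if $0$ is GAS, by Kurzweil's converse theorem~\cite{Kur63}. We then also call $X$ itself GAS.

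Our object of study is the following space, with the $C^\infty$ topology:
\[
\mathcal D_n:=\{X\in C^\infty(\R^n;\R^n): 0\text{ is GAS and }\det \mathrm DX(0)\neq 0\}.
\]
A $C^1$ GAS vector field is \textit{hyperbolic} when $\mathrm DX(0)$ is Hurwitz, or equivalently, when $0$ is locally exponentially stable. Such a vector field is joined to $-\id$ through hyperbolic GAS vector fields: let $\lambda\to0$ in $X(\lambda x)/\lambda$ and then follow the segment from $\mathrm DX(0)$ to $-\id$.

\section{Further comments on related work}
\label{sec:further}
For $X\in\mathcal S_n$, consider the well-known homotopy
\begin{equation}
\label{equ:chord}
H_X(t,x):=\frac1t\left(\varphi_X^{t/(1-t)}(x)-x\right),\quad t\in(0,1),
\end{equation}
with $H_X(0,\cdot):=X$ and $H_X(1,\cdot):=-\id$, \textit{e.g.}, see~\cite[Thm.~21]{Son98}. It has no zeros for $x\neq0$. Its relation to stability is discussed in~\cite[Sec.~2]{Jon26a}, and Kvalheim observed that it can be used in families~\cite[Sec.~6]{Kva25}. We use it to close up paths into loops.

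On any sphere around $0$, $H_X$ depends continuously on $X\in\mathcal S_n$. Indeed, take a Lyapunov function $V$ for $X$ and a shell $\{a\leq V\leq b\}$ with the sphere in its interior. On this compact shell, $\mathrm dV(Y)$ is bounded above by a negative constant for all $Y$ near $X$. Hence, the solutions of $Y$ that start on the sphere enter $\{V\leq a\}$ within a uniform time and do not leave it. Until then, Gr\"onwall's inequality applies, and $\{V\leq a\}$ can be chosen arbitrarily small. Near $t=0$, use that $(1-t)H_Y$ is an average of $Y$ along a solution.

Let $\mathcal N_n$ be the component of $-\id$ in $C^0(\Sp^{n-1};\R^n\setminus\{0\})$. For $n\geq4$, evaluation at a point gives
\[
\pi_1(\mathcal N_n)\cong\pi_n(\Sp^{n-1})\cong\Z/2,
\]
and the generator is a full rotation of one coordinate plane~\cite{Whi42}. Thus, every free loop in $\mathcal N_n$ has a \textit{class} in $\Z/2$. A loop without outward points has class $0$, as it contracts to $-\id$ along segments.

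Suppose that a loop consists of continuous maps on a ball that vanish precisely at $0$. Then its class is the same on all spheres in that ball, and is unchanged by a linear change of coordinates. It is also unchanged by taking the product with $-\id_{\R^k}$. To see this, deform the loop into the homogeneous extension of its restriction to a sphere, and then into a constant loop or a full rotation of one plane.

\begin{definition}[Bridges]
A bridge is a continuous path $(X_s)_{s\in[0,1]}$ of continuous vector fields, none of which vanishes on some fixed punctured ball around $0$, with $X_0,X_1\in\mathcal S_n$. Its class is that of the loop formed by $H_{X_0}$, $(X_s)$ and $H_{X_1}$ on a sphere in this ball.
\end{definition}

By the above, the class is invariant under homotopies of bridges with a common ball, and additive under concatenation. A path in $\mathcal S_n$ has class $0$, since it can be shrunk to a constant bridge.

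Now let $X$ be a $C^1$ GAS vector field with $\mathrm DX(0)$ invertible, for $n\geq 4$. Then $\mathrm DX(0)$ has no eigenvalue in $[0,\infty)$, so the segment from $X$ to $-\id$ is a bridge. We denote its class by
\[
\nu(X)\in\Z/2.
\]
One ball works for all vector fields that are $C^1$-close to $X$. Hence, $\nu$ is \textit{locally constant} in the $C^1$ topology. In particular, $\nu(X)=\nu(-\id)=0$ when $X$ is hyperbolic.

\section{Obstructions to stability preserving homotopies}
We work on $\R^6=\mathbb C^3$ and set
\[
J:=\mathrm{diag}(i,2i,3i),\qquad \rho(t):=e^{tJ}.
\]
In this section, \textit{orbit} (without the adjective periodic) and \textit{invariant} refer to the circle action $\rho$ on $\Sp^5$. Let $c_j$ be the unit circle in the $j$th coordinate plane. All orbits other than $c_2$ and $c_3$ are free. The invariant function
\[
\Lambda_0:\Sp^5\to\R,\qquad \Lambda_0(z):=|z_1|^2-|z_2|^2,
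\]
has critical set $c_1\cup c_2\cup c_3$.

Classes will be computed by the following form of the Pontryagin--Thom construction, proved in Appendix~\ref{sec:app}.

\begin{lemma}[Counting inward points]
\label{lem:count}
Let $(m_t,W_t)$, $t\in[0,1]$, be a loop in $\mathcal N_6$ without inward points for $t=0$. Split the set of pairs $(\omega,t)$ for which $\omega$ is inward into finitely many disjoint compact sets.
\begin{enumerate}[(i)]
\item The class of the loop is a sum of contributions, one for each set, that depend only on the germ of the loop along that set.
\item Let one of the sets be $c\times\{t_0\}$, for a free orbit $c$. Suppose that near it the loop is smooth and invariant, and $(\omega,t)\mapsto W_t(\omega)$ is transverse to the zero section. Then this set contributes $1$.
\end{enumerate}
\end{lemma}

\subsection{Flat perturbations of a linear center}
Our vector fields are built from the following data.

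\begin{assumption}[Critical orbits]
\label{ass}
The critical set of $\Lambda\in C^\infty(\Sp^5;\R)$ is a finite union of orbits that includes $c_2$ and $c_3$, and $\Lambda$ is invariant on an invariant open neighbourhood $U$ of this set. The function $\mu\in C^\infty(\Sp^5;[-1,1])$ is invariant, equals $-1$ near the critical set and equals $1$ outside a compact subset of $U$.
\end{assumption}

No symmetry of $\Lambda$ is required outside $U$. On $U$, the gradient $\nabla\Lambda$ is orthogonal to $J$. Fix $\kappa>0$ such that $\kappa|\nabla\Lambda|^2>\mu$ on $\Sp^5$. Then $\eta-\kappa\Lambda$ is a Lyapunov function for the homogeneous vector field
\begin{equation}
\label{equ:model}
X_\Lambda:=\big(\mu,\ (1-\mu)J+\nabla\Lambda\big).
\end{equation}
This vector field expands until the direction $\omega$ comes near a critical orbit, and contracts there. The next result replaces it by a vector field that is smooth at the origin.

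\begin{proposition}[Smooth realization]
\label{prop:real}
Let Assumption~\ref{ass} hold and let $\varepsilon\in(0,1)$. Then there is $X\in\mathcal D_6$ with the following properties.
\begin{enumerate}[(a)]
\item $X-J$ is flat at $0$, and $\|\mathrm D^k(X-J)(x)\|\leq\varepsilon|x|^{1-k}$ for $x\neq0$ and $0\leq k\leq 6$.
\item There is a path in $\mathcal S_6$ from $X$ to $X_\Lambda$ without inward points on $\Sp^5$.
\item There is a smooth invariant function $\chi$, supported in $U$ and equal to $1$ on $\{\mu<1\}$, and there are $d>0$ and sequences $\eta_p\to-\infty$, $\delta_p\to0^+$ such that
\[
X=(\delta_p\mu,\ J+\delta_p\chi\nabla\Lambda)\quad\text{for }|\eta-\eta_p|<d.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The idea is to slow down~\eqref{equ:model} and to view it in a frame that rotates as $\eta$ changes. The result is $C^0$-close to $J$, but its non-invariant part oscillates rapidly in $\eta$. In Steps (i) and (ii) we split this part into simple pieces that act one after the other. In Step (iii) we replace each piece by one that has the same effect and does not oscillate rapidly. We choose the parameters in Step (iv) and construct the path in Step (v).

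\medskip
(i) Let $D$ be the interior of $\{\mu=1\}$. The action is free on $D$. By a \textit{chart} we mean an open set $O\cong(\R/2\pi\Z)^2\times M$, with closure in $D$ and coordinates $(\vartheta,\psi,y)$, where $M\subset\R^3$ is an open ball and $J=\partial_\vartheta$.

Every tangent vector $v$ at a point of $D$ that is not parallel to $J$ equals $\partial_{y_1}$ in some chart. Indeed, take a small $4$-dimensional slice to the orbit that is tangent to $v$. Inside the slice, take a copy of $\Sp^1\times M$ through the point with $v$ tangent to $M$, and saturate it by the action. Near each point of $D$, five such charts provide a frame.

Choose a smooth invariant $\chi_0$, supported in $U$ and equal to $1$ near $\Sp^5\setminus D$. By a partition of unity, $(1-\chi_0)\nabla\Lambda$ is a finite sum of vector fields $f\partial_{y_1}$, each compactly supported in a chart. Truncate the Fourier series of each $f$ in $(\vartheta,\psi)$. This approximates the sum uniformly by finitely many terms
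\begin{equation}
\label{equ:mode}
Y=\cos(j\vartheta+l\psi+\alpha)\,Z(y),\qquad j,l\in\Z,\ \alpha\in\R,
\end{equation}
where $Z$ is a smooth, compactly supported vector field on $M$.

Let $\chi$ be smooth, invariant, supported in $U$, equal to $1$ near $\Sp^5\setminus D$ and zero on all the charts used. Let $Y_0$ be the sum of $(\chi_0-\chi)\nabla\Lambda$ and the terms with $j=0$. It is invariant and supported in $D$. Let $Y_1,\dots,Y_L$ be the terms with $j\neq0$. For a sufficiently accurate truncation,
\begin{equation}
\label{equ:bar}
\overline G:=\chi\nabla\Lambda+\sum_{i=0}^LY_i\quad\text{satisfies}\quad\kappa\,\mathrm d\Lambda(\overline G)>\mu.
\end{equation}

\medskip
(ii) Take disjoint closed intervals $I_0,\dots,I_L\subset(0,1)$, and smooth $1$-periodic functions $a_i$ of mean $1$, supported in $\operatorname{int}(I_i)+\Z$. For an integer $N\geq1$ and a smooth function $\delta=\delta(\eta)>0$, set
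\[
G_\eta:=\chi\nabla\Lambda+\sum_{i=0}^La_i(N\eta)Y_i,\qquad X^\flat:=\big(\delta\mu,\ (1-\mu)J+\delta G_\eta\big).
\]
With the periodic functions $A_i(s):=\int_0^s(a_i-1)$, define
\begin{equation}
\label{equ:V}
V:=\eta-\kappa\Lambda+\frac\kappa N\sum_{i=0}^LA_i(N\eta)\,\mathrm d\Lambda(Y_i).
\end{equation}
We have $\mu=1$ on the support of each $Y_i$, and $(1-\mu)J$ annihilates $V$. Therefore,
\[
\mathrm dV(X^\flat)=\delta\big(\mu-\kappa\,\mathrm d\Lambda(\overline G)+O(1/N)\big),
\]
where the error is uniform and independent of $\delta$. By~\eqref{equ:bar}, we can fix $N$ such that $X^\flat\in\mathcal S_6$ for \textit{every} $\delta$.

Let $\tau(\eta):=\int_0^\eta1/\delta$ and $R(\eta,\omega):=(\eta,\rho(\tau(\eta))\omega)$. Then
\[
R_*X^\flat=\big(\delta\mu,\ J+\delta\,\rho(\tau)_*G_\eta\big).
\]
The rapidly varying phase $\tau$ appears only in the terms coming from $Y_1,\dots,Y_L$.

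\medskip
(iii) Fix $i\geq1$ and $p\in\Z$. Write $Y=Y_i$ as in~\eqref{equ:mode}, let $O$ be its chart and let $I:=(p+I_i)/N$. We call $I\times O$ a \textit{layer}, and we will take $\delta$ constant on $I$. On this layer, $X^\flat=(\delta,\delta a_i(N\eta)Y)$. Its transition map, from the lower to the upper end of $I$, is $\exp(Y/N)$. We now factor this map.

For every integer $q\geq1$ there are smooth $2\pi$-periodic functions $\beta_1,\dots,\beta_4:\R\to\R$ with
\begin{equation}
\label{equ:four}
\cos(j\vartheta+l\psi+\alpha)=\sum_{k=1}^4\cos\big(j(\vartheta+\beta_k(\psi)-q\psi)\big).
\end{equation}
Indeed, with $\Theta:=j(\vartheta-q\psi)$ and $\gamma:=(l+jq)\psi+\alpha$, the left-hand side equals
\[
\cos\gamma\,\cos\Theta+\sin\gamma\,\cos(\Theta+\pi/2).
\]
To both terms, apply the identity $c\cos\Theta=\cos(\Theta+\theta)+\cos(\Theta-\theta)$, where $\theta:=\arccos(c/2)$ is smooth in $c\in[-1,1]$. As $j\neq0$, this gives~\eqref{equ:four}.

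Let $\lambda(y)$ be smooth, compactly supported in $M$ and equal to $1$ near the support of $Z$. Set
\[
P_k:=\lambda\beta_k(\psi)\,\partial_\vartheta,\qquad B:=\lambda\,\partial_\psi,\qquad Z_q:=N^{-1}\cos\big(j(\vartheta-q\psi)\big)Z.
\]
The vector fields $P_k$ and $B$ commute with $J$, while $Z_q$ commutes with $J+B/q$. The map $\exp(-P_k)\circ\exp(Z_q)\circ\exp(P_k)$ fixes $(\vartheta,\psi)$ and moves $y$ along $Z$, for a time equal to $1/N$ times the $k$th term of~\eqref{equ:four}. Hence,
\begin{equation}
\label{equ:twelve}
\exp(Y/N)=\prod_{k=1}^4\exp(-P_k)\circ\exp(Z_q)\circ\exp(P_k).
\end{equation}
It is essential that the number of factors does not depend on $q$.

Divide $I$ into twelve equal intervals, one for each factor, in the order in which the factors act. In the interior of each interval, choose compactly supported smooth functions $a(\eta)$ and $b(\eta)$ such that $\int a=1$ and $b(\eta)=\eta-\eta_*$ on the support of $a$. Here, $\eta_*$ is the midpoint. Up to translation, we use the same functions for all $p$. Now replace $X^\flat$ on the layer as follows.
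\begin{itemize}
\item For a factor $\exp(\pm P_k)$, use $(\delta,\pm\delta aP_k)$. Its pushforward under $R$ is $(\delta,J\pm\delta aP_k)$.
\item For a factor $\exp(Z_q)$, use the pushforward of $(\delta,\delta aZ_q)$ under
\[
(\eta,\omega)\mapsto\Big(\eta,\ \exp\Big(\frac{b(\eta)}{q\delta}B\Big)\omega\Big).
\]
This does not alter the transition map, as $b$ vanishes near both ends. On the support of $a$ we have
\[
\rho(\tau(\eta))\circ\exp\Big(\frac{b(\eta)}{q\delta}B\Big)=\rho(\tau(\eta_*))\circ\exp\Big(\frac{\eta-\eta_*}\delta\Big(J+\frac Bq\Big)\Big),
\]
and the last factor preserves $Z_q$. Thus, the pushforward under $R$ is
\begin{equation}
\label{equ:clock}
\Big(\delta,\ J+\frac{b'(\eta)}qB+\delta a(\eta)\,\rho(\tau(\eta_*))_*Z_q\Big),
\end{equation}
in which the phase $\tau(\eta_*)$ is a constant.
\end{itemize}
Do this in every layer, with $q=q_p$. Call the result $X^\sharp$ and set $X:=R_*X^\sharp$.

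In a layer, let $K_\eta$ be the inverse of the old transition map from the lower end to level $\eta$, followed by the new one. It is supported in a fixed compact subset of $O$. By~\eqref{equ:twelve}, it is the identity near both ends of $I$. Extending by the identity gives a diffeomorphism $K(\eta,\omega):=(\eta,K_\eta(\omega))$ with $X^\sharp=K_*X^\flat$. Since $R$ and $K$ preserve $\eta$, we have $X\in\mathcal S_6$.

\medskip
(iv) Let $\delta$ equal a constant $\delta_p$ on an open interval that contains $p/N$ and all the intervals $(p+I_i)/N$. In the gap that remains below $(p+1)/N$, interpolate between $\delta_p$ and $\delta_{p+1}$. Up to translation, use the same intervals and the same cutoff function for all $p$.

On the slab $[p/N,(p+1)/N]\times\Sp^5$, the components of $X-J$ consist of two kinds of terms. The first are the terms $b'B/q_p$, where $b$ and $B$ do not depend on $q_p$ or $\delta$. The second are $\delta(\eta)$ times vector fields whose $C^k$ norms are bounded in terms of $k$ and $q_p$ alone. Choose first all $q_p$ large and then all $\delta_p$ small. For any given $\varepsilon'>0$, this makes the $C^{6+|p|}$ norm of these components, in the coordinates $(\eta,\omega)$, at most $\varepsilon'e^{-p^2}$ on the $p$th slab. In Euclidean coordinates, we get
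\[
\|\mathrm D^k(X-J)(x)\|\leq C_k\,\varepsilon'e^{-p^2}|x|^{1-k},\qquad k\leq6+|p|,
\]
for $e^{p/N}\leq|x|\leq e^{(p+1)/N}$, with $C_k$ depending only on $k$. Hence, $X$ extends smoothly to $0$ and (a) holds for small $\varepsilon'$. In particular, $X\in\mathcal D_6$. Property (c) holds with $\eta_p:=p/N$ and $p\to-\infty$.

\medskip
(v) Push $X^\flat$ forward under
\[
(\eta,\omega)\mapsto\big(\eta,\ \rho(t\tau(\eta))K_{t\eta}(\omega)\big)
\]
and let $t$ go from $1$ to $0$. This joins $X$ to $X^\flat$ in $\mathcal S_6$. Next, replace $a_i$ by $1+t(a_i-1)$ and let $t$ go from $1$ to $0$. The function~\eqref{equ:V}, with $tA_i$ instead of $A_i$, remains a Lyapunov function. Indeed, the error in Step (ii) is uniform in $t$, so $N$ can be chosen for all $t$ at once. Finally, deform $\overline G$ into $\nabla\Lambda$ and $\delta$ into $1$ along segments, with Lyapunov function $\eta-\kappa\Lambda$. We arrive at $X_\Lambda$.

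An inward point along this path requires $\mu<0$. There, the tangential component is always a positive multiple of $J$ plus a multiple of $\nabla\Lambda$. As these two are orthogonal, it does not vanish. This proves (b).
\end{proof}

\subsection{Two functions on the sphere}
We apply Proposition~\ref{prop:real} to two functions. The first has the same critical orbits as $\Lambda_0$, but one of them has been turned around.

\begin{example}[Reversing a critical orbit]
\label{ex:flip}
Let $\Gamma(z_1,z_2,z_3):=(\bar z_1,\bar z_2,z_3)$. This map lies in $\mathrm{SO}(6)$ and preserves $\Lambda_0$. The rotations $Q$ for which $Q(c_1)$ meets $c_2\cup c_3$ form the image of a manifold of dimension $\dim\mathrm{SO}(6)-3$. So, there is a smooth path $Q_t$ in $\mathrm{SO}(6)$ from $\id$ to $\Gamma$ that avoids them. Cut off the generator of $Q_t$ outside a small neighbourhood of $Q_t(c_1)$. This gives an isotopy $\Psi_t$ of $\Sp^5$ with $\Psi_0=\id$, such that $\Psi_1=\Gamma$ near $c_1$ and $\Psi_1=\id$ near $c_2\cup c_3$.

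Let $U=U_1\cup U_2\cup U_3$ consist of disjoint round tubes around $c_1,c_2,c_3$ on which these identities hold. Set $\Lambda:=\Lambda_0\circ\Psi_1^{-1}$, so that $\Lambda=\Lambda_0$ on $U$. Assumption~\ref{ass} holds with $\mu$ a function of the distance to $c_1\cup c_2\cup c_3$, and then $\mu\circ\Psi_1=\mu$. \hfill$\circ$
\end{example}

The second function has an odd number of additional critical orbits.

\begin{example}[Adding three critical orbits]
\label{ex:six}
We construct $\Lambda$, as in Assumption~\ref{ass}, that equals $\Lambda_0$ near $c_1\cup c_2\cup c_3$. Its remaining critical set consists of three free orbits, each with a nondegenerate normal Hessian.

Let $g:(0,\infty)\to\R$ be smooth, with $g'>0$, $g(1)=0$, $g(r)=-1/r$ for small $r$ and $g(r)=r$ for large $r$. On $\R^3\setminus\{0\}$, the critical set of $g(|\xi|)\xi_3/|\xi|$ is the unit circle in $\{\xi_3=0\}$, and it is nondegenerate. Near $0$, this function equals $-\xi_3'$ in the coordinates $\xi':=\xi/|\xi|^2$. Now consider $|z_1|^2$ on $\Sp^3\subset\mathbb C^2$, which has two nondegenerate critical circles. After an affine change of its values, it also equals $-\xi'_3$ in coordinates $\xi'$ around a regular point, which range over as large a ball as we wish. Thus, the two functions glue to a function $h$ on the connected sum $\R^3\#\Sp^3\cong\R^3$. It equals $\xi_3$ outside a compact set and has three critical circles. Each has a tubular neighbourhood in which $h$ depends only on the normal coordinates.

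Let $\sigma:\R\to\R$ be smooth, compactly supported and equal to $1$ near $0$. For $(\xi,v)\in\R^3\times\R^2$, set
\[
\widetilde h(\xi,v):=\xi_3+\sigma(|v|^2)\big(h(\xi)-\xi_3\big)+C|v|^2.
\]
For large $C$, $\partial_v\widetilde h$ vanishes only at $v=0$. Hence, the critical set of $\widetilde h$ consists of three nondegenerate circles. Outside a compact set, $\widetilde h=\xi_3+C|v|^2$, which is one of a system of global coordinates on $\R^5$. After scaling these coordinates and the values of $\widetilde h$ by the same small factor, and adding a constant, we can insert $\widetilde h$ into $\Lambda_0$ near a regular point.

It remains to move the new circles onto orbits. The manifold $\Sp^5\setminus(c_1\cup c_2\cup c_3)$ is simply connected and of dimension $5$. By general position and isotopy extension~\cite{Hir76}, a compactly supported isotopy of it carries the three circles to three free orbits. By uniqueness of tubular neighbourhoods, their tubes $\Sp^1\times\R^4$ can be matched, near the cores, with tubes in which $\rho$ rotates the first factor, up to maps $\Sp^1\to\mathrm O(4)$. There are four homotopy classes of such maps. All four are obtained by reflecting the $v$-plane and by rotating it along $\Sp^1$, and these operations preserve $\widetilde h$. So, the tubes can be matched exactly, and the transported function $\Lambda$ is invariant near its critical set. \hfill$\circ$
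\end{example}

\subsection{Main results}

\begin{theorem}[Homotopies with an invertible Jacobian]
\label{thm:main}
\leavevmode
\begin{enumerate}[(i)]
\item For $n\leq3$, $\mathcal D_n$ is path-connected and its hyperbolic members are dense.
\item For $n\geq6$, there is $X\in\mathcal D_n$ with $\nu(X)=1$. Hence, $\mathcal D_n$ is disconnected, and every $C^1$-continuous path of $C^1$ GAS vector fields from $X$ to a hyperbolic one contains a vector field with a singular Jacobian at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $X\in\mathcal D_n$ be non-hyperbolic. Then $\mathrm DX(0)$ has one simple pair of eigenvalues $\pm i\Omega$, with $\Omega>0$, and any remaining eigenvalue is negative. Set $X_s(x):=X(x)-s\sigma(|x|^2)x$, with $\sigma$ as in Example~\ref{ex:six}. The Jacobian $\mathrm DX_s(0)$ is Hurwitz for $s>0$, so it suffices to show that $X_s$ is GAS for small $s>0$.

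A Lyapunov function for $X$ decreases along $X_s$ outside any prescribed neighbourhood of $0$, once $s$ is small. Thus, $X_s$ has a compact global attractor in that neighbourhood. It lies in the parameter-dependent local center manifold, which we take of class $C^3$~\cite{Van89}. On this manifold, the dynamics are $\dot z=(i\Omega-s)z+O(|z|^2)$, with $z\in\mathbb C$. The return map to a ray is $r\mapsto r\,p(r,s)$, where $p$ is $C^1$ and $p(0,s)=e^{-2\pi s/\Omega}$. So, $\partial_sp<0$ near $(0,0)$. As $X$ is stable and has no periodic orbits, $p(r,0)<1$ for small $r>0$. It follows that $p(r,s)<1$ for all small $r,s>0$, and the attractor is $\{0\}$.

(ii) By Section~\ref{sec:further}, the product with $-\id_{\R^{n-6}}$ preserves $\nu$, so let $n=6$. Apply Proposition~\ref{prop:real} to Example~\ref{ex:flip}, with any $\varepsilon\in(0,1)$. By (a) and $|Jx|\geq|x|$, we have
\begin{equation}
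\label{equ:pos}
\langle X(x),Jx\rangle>0\quad\text{for }x\neq0.
\end{equation}
Hence, convex combinations of $X$, $J-\id$ and $-\id$ vanish only at $0$. The segment from $J-\id$ to $-\id$ lies in $\mathcal S_6$, so $\nu(X)$ is the class of the segment between $X$ and $J-\id$. This equals the class of any loop formed by that segment and a path in $\mathcal S_6$ from $X$ to $J-\id$. By~\eqref{equ:pos}, the segment has no inward points. We choose the path in four parts and consider its inward points on $\Sp^5$.

First, go from $X$ to $X_\Lambda$ as in (b). Second, pull $X_\Lambda$ back by $(\eta,\omega)\mapsto(\eta,\Psi_t(\omega))$. Neither part has inward points. We arrive at
\[
\big(\mu,\ (1-\mu)J'+G\big),\qquad G:=\Psi_1^*\nabla\Lambda,
\]
where $J'=\Gamma^{-1}J\Gamma=\mathrm{diag}(-i,-2i,3i)$ on $U_1$ and $J'=J$ on $U_2\cup U_3$. Moreover, $G=\nabla\Lambda_0$ on $U$, and $\mathrm d\Lambda_0(G)>0$ away from $c_1\cup c_2\cup c_3$.

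Third, replace $J'$ by $J_t:=(1-t)J'+tJ$, for $t\in[0,1]$. Fourth, follow the segment from $(\mu,(1-\mu)J+G)$ to $J-\id=(-1,J)$. Since $J_t$ annihilates $\Lambda_0$, the function $\eta-\kappa\Lambda_0$ is a Lyapunov function throughout these two parts.

In the fourth part, the tangential component has no zeros. Indeed, on the critical orbits it is a positive multiple of $J$, and elsewhere it increases $\Lambda_0$ or equals $J$. In the third part, it can vanish only on the critical orbits, and it does so precisely on $c_1$ at $t=1/2$. Near this set, the loop is $(-1,\ 2J_t+\nabla\Lambda_0)$, which is invariant. The derivative of the tangential component in the normal variables $(z_2,z_3)$ is $\mathrm{diag}(-4,-2+6i)$, and its derivative in $t$ is $4J\neq0$. So, this zero set is transverse. By Lemma~\ref{lem:count}, $\nu(X)=1$.
\end{proof}

The invariant $\nu$ uses the homotopy~\eqref{equ:chord} over all times. The next obstruction uses only times near $2\pi$.

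\begin{theorem}[Damping that creates periodic orbits]
\label{thm:lock}
For every $n\geq6$ there is $X\in\mathcal D_n$ with the following property. Let $Y$ be a $C^1$ vector field that is sufficiently $C^1$-close to $X$ on the closed unit ball, with $Y(0)=0$ and $\mathrm DY(0)$ Hurwitz. Then $Y$ has a nonconstant periodic orbit with a (not necessarily minimal) period in $(2\pi-1,2\pi+1)$. In particular, the Jacobian of every GAS vector field that is $C^1$-close to $X$ has nonzero imaginary eigenvalues.
\end{theorem}

\begin{proof}
First, let $n=6$ and apply Proposition~\ref{prop:real} to Example~\ref{ex:six}. Let $t_0\in(0,1)$ be small, as specified below, and set $T_\pm:=2\pi\pm t_0$. For a vector field $Y$, let $\mathcal L(Y,r)$ be the following loop on the sphere of radius $r$: the segment from $-\id$ to $\varphi_Y^{T_-}-\id$, then the path $\varphi_Y^T-\id$ for $T\in[T_-,T_+]$, and then the segment back to $-\id$.

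The matrices $\rho(T_\pm)$ are orthogonal and do not have the eigenvalue $1$. Hence, there is $r_0>0$ such that the two segments have no zeros for $0<r\leq r_0$, for all $Y$ that are $C^1$-close to $X$ and vanish at $0$. As $X$ is GAS, the whole loop $\mathcal L(X,r)$ has no zeros, and its class does not depend on $r\leq r_0$. We claim that this class is $1$.

The homogeneous vector field $E:=(\mu,\chi\nabla\Lambda)$ commutes with $J$, is orthogonal to $J$ and has no zeros. Take $r=e^{\eta_p}$ as in (c), with $\delta=\delta_p$ small. Up to time $T_+$, solutions that start on this sphere remain in the shell where $X=J+\delta E$. After rescaling to $\Sp^5$,
\[
\varphi_X^{2\pi+t}-\id=tJ+2\pi\delta E+O(t^2+\delta^2),\qquad|t|\leq t_0.
\]
The norm of the leading term is at least a positive constant times $|t|+\delta$. Choose $t_0$ small and then $\delta$ much smaller. The remainder can then be removed along segments, also on the two parts of the loop that end at $-\id$. Any combination of $J$, $E$ and $\id$ in which $J$ has a nonzero coefficient has no zeros. Therefore, $\mathcal L(X,r)$ is homotopic to the closed polygon with vertices
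\begin{equation}
\label{equ:polygon}
-J,\quad E-J,\quad E+J,\quad J,\quad-\id.
\end{equation}
Its inward points are all of $\Sp^5$ at the vertex $-\id$, and the six critical orbits of $\Lambda$ at the midpoint of the edge $E+tJ$, $|t|\leq1$.

Compare~\eqref{equ:polygon} with the polygon in which $E$ is replaced by $(-1,\nabla\Lambda_0)$. The latter has no outward points, so it has class $0$. Its inward points are $\Sp^5$ at the vertex $-\id$ and $c_1,c_2,c_3$ at the midpoint. Along these sets, the two polygons have the same germs. Near each of the three additional orbits, the tangential component of~\eqref{equ:polygon} is $\nabla\Lambda+tJ$, which is invariant and transverse to the zero section. By Lemma~\ref{lem:count}, the class of~\eqref{equ:polygon} is $3\equiv1\pmod 2$, as claimed.

For $Y$ sufficiently close to $X$, the loop $\mathcal L(Y,r_0)$ also has class $1$. Suppose that $\mathrm DY(0)$ is Hurwitz. As $r\to0$, the rescaled loop $\mathcal L(Y,r)$ converges to a loop of linear maps $Q-\id$, where each $Q$ has spectral radius less than $1$. Scaling $Q$ to $0$ contracts this loop, so $\mathcal L(Y,r)$ has class $0$ for small $r$. Hence, $\mathcal L(Y,r)$ has a zero for some $r\in(0,r_0)$. This zero is not on the two segments. So, $\varphi_Y^T(x)=x$ for some $T\in(T_-,T_+)$ and $|x|=r$. The point $x$ is not an equilibrium, as $\varphi_Y^{T_\pm}(x)\neq x$.

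For $n>6$, take the product of $X$ with $-\id_{\R^{n-6}}$. On the second factor, the loop consists of negative multiples of the identity. Its class is thus unchanged, and the previous paragraph applies.
\end{proof}

Since $r_0$ can be taken arbitrarily small, the damped systems $\dot x=X(x)-sx$ have periodic orbits that shrink to the origin as $s\to0^+$, although the origin is GAS for $s=0$.

\section{Feedback stabilization}
Consider a controllable linear system with one input,
\begin{equation}
\label{equ:plant}
\dot x=Ax+bu,\qquad x\in\R^n,\ u\in\R.
\end{equation}
A \textit{stabilizer} is a continuous function $k:\R^n\to\R$ with $k(0)=0$, locally Lipschitz away from $0$, such that $0$ is GAS under $u=k(x)$. A \textit{homotopy of stabilizers} is a family of stabilizers for which $(s,x)\mapsto k_s(x)$ is continuous. No differentiability at $0$ is required along the homotopy.

\begin{theorem}[Smooth stabilizers that are not homotopic to linear ones]
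\label{thm:feedback}
If $n\geq6$, then~\eqref{equ:plant} has a smooth stabilizer that no homotopy of stabilizers joins to a linear stabilizer.
\end{theorem}

\begin{proof}
All controllable single-input systems of order $n$ are equivalent under linear changes of coordinates and linear feedback~\cite{Son98}. We may therefore work with
\begin{equation}
\label{equ:chain}
\dot y_i=y_{i+1}\ \ (i\leq5),\qquad\dot y_6=u,\qquad\dot w_j=-jw_j+u\ \ (j\leq n-6).
\end{equation}
Let $X\in\mathcal D_6$ be the vector field from the proof of Theorem~\ref{thm:main}(ii), with $\varepsilon$ small. Set $X_s:=(1-s)X+s(J-\varepsilon\,\id)$. By~\eqref{equ:pos}, and as in that proof, $(X_s)$ is a bridge of class $\nu(X)=1$, and each $X_s$ vanishes only at $0$.

We bring $X_s$ into observability normal form. Let $\ell(z):=\operatorname{Re}(z_1+z_2+z_3)$ and, with $L$ denoting the Lie derivative, set
\[
\Phi_s:=(\ell,L_{X_s}\ell,\dots,L_{X_s}^5\ell),\qquad\Phi:=(\ell,\ell J,\dots,\ell J^5).
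\]
The linear map $\Phi$ is invertible, since $J$ has distinct eigenvalues and $\ell$ annihilates no eigenvector. The functions $h_j:=L_{X_s}^j\ell-\ell J^j$ satisfy $h_0=0$ and
\[
h_{j+1}=\mathrm Dh_j\,X_s+\ell J^j(X_s-J).
\]
The bounds in Proposition~\ref{prop:real}(a) hold for each $X_s$. By induction, $\|\mathrm D^kh_j(x)\|\leq C\varepsilon|x|^{1-k}$ for $j+k\leq7$, with $C$ independent of $\varepsilon$ and $s$. Thus, $\mathrm D\Phi_s-\Phi$ is $O(\varepsilon)$ uniformly on $\R^6$. For small $\varepsilon$, all the maps $\Phi_{s,t}:=(1-t)\Phi+t\Phi_s$ are therefore diffeomorphisms of $\R^6$ that fix $0$.

Now, $(\Phi_s)_*X_s$ is the $y$-part of~\eqref{equ:chain} under the smooth feedback
\[
k_s(y):=(L_{X_s}^6\ell)\big(\Phi_s^{-1}(y)\big),
\]
and $k_1$ is linear. The homotopy of bridges $(\Phi_{s,t})_*X_s$ shows that this bridge has class $1$. The $w$-part of~\eqref{equ:chain} is a stable linear system driven by $k_s(y)$, so $k_0$ and $k_1$ are stabilizers. Scale this driving term to $0$ and then deform the rates $j$ to $1$. This is again a homotopy of bridges, and it ends at the product with $-\id_{\R^{n-6}}$. Hence, the closed loops of~\eqref{equ:chain} under $(k_s)$ form a bridge of class $1$.

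Suppose that a homotopy of stabilizers $(k_s')$ joins $k_0$ to a linear stabilizer. By moving the poles within the left half-plane, we may assume that $k'_1=k_1$. For each $x\neq0$, at most one value of $u$ gives $Ax+bu=0$. The paths $s\mapsto k_s(x)$ and $s\mapsto k_s'(x)$ start at the same number and avoid this value, so they remain on the same side of it. Therefore, the closed loops under $(1-t)k_s+tk_s'$ form a homotopy of bridges. At $t=1$ the bridge lies in $\mathcal S_n$ and has class $0$, a contradiction.
\end{proof}

Any $C^1$ stabilizer $k$ with a hyperbolic closed loop is joined to its linearization by $k(\lambda x)/\lambda$. So, the stabilizer of Theorem~\ref{thm:feedback} is not homotopic to any of those either. In particular, a policy that starts at this stabilizer, evolves continuously and remains a stabilizer never reaches the linear-quadratic regulator.

\section{Conclusion and future work}
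For $n\geq6$, every smooth GAS vector field can be deformed into $-\id$ without losing stability~\cite{Kva25}. We have shown that a singular Jacobian can be unavoidable on the way, and that exponential stability need not be reachable by a small perturbation that preserves GAS. Several questions remain.

\medskip
\noindent Open problem 1: \textit{decide whether $\mathcal D_4$ and $\mathcal D_5$ are connected.} Both of our functions on $\Sp^5$ use that circles there cannot link, which fails in $\Sp^3$.

\medskip
\noindent Open problem 2: \textit{determine all path components of $\mathcal D_n$ for $n\geq6$.} The count in Theorem~\ref{thm:lock} suggests an integer refinement based on the Fuller index~\cite{Ful67}.

\medskip
\noindent Open problem 3: \textit{decide whether there are analytic examples.} Our vector fields on $\R^6$ have the same Taylor series as $J$.

\appendix
\section{Inward points and framed circles}
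\label{sec:app}
We use the Pontryagin--Thom construction~\cite{Pon59}. A continuous map from an open subset of $\R^7$ to $\R^6$ with a compact zero set determines an element of $\pi_7(\Sp^6)\cong\Z/2$. This element depends only on the germ along the zero set and is additive over disjoint compact pieces of it. It is invariant under homotopies with a compact zero set. For a transverse zero set, it is the framed cobordism class. A round planar circle has a standard normal framing, consisting of the radial vector and constant vectors. A framing of this circle represents $1$ if and only if it differs from the standard one by a non-contractible loop in $\mathrm{GL}(6,\R)$.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Write the loop as $H_t:\Sp^5\to\R^6\setminus\{0\}$. The segment from $H_0$ to $\id$ has no zeros and no inward points, so we may assume that the loop is based at $\id$. The zeros of
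\[
F(x,t):=H_t(x/|x|)+x,\qquad(x,t)\in(\R^6\setminus\{0\})\times(0,1),
\]
correspond to the inward points and form a compact set. Thus, $F$ determines an element of $\Z/2$ that depends only on the based homotopy class of the loop. It is a sum of local contributions as in (i).

Consider a set as in (ii). The corresponding zeros of $F$ are transverse and form a free orbit in $\R^6\times\{t_0\}$, near which $F(\rho(\vartheta)x,t)=\rho(\vartheta)F(x,t)$. The union of the free orbits is connected. So, we can slide this orbit, along with its equivariant framing, to a round circle in the $z_1$-plane. In the standard framing of that circle, $\rho(\vartheta)$ acts on the normal spaces $\R\times\mathbb C^2\times\R$ by $\rho'(\vartheta):=\mathrm{diag}(1,e^{2i\vartheta},e^{3i\vartheta},1)$. The two framings therefore differ by a loop
\[
\vartheta\mapsto\rho(\vartheta)\,Q\,\rho'(\vartheta)^{-1},
\]
with $Q$ constant and invertible. Its homotopy class is $(1+2+3)-(2+3)=1$ modulo $2$. So, this set contributes $1$.

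It remains to identify the element determined by $F$ with the class of the loop. Both vanish for null-homotopic loops. The other homotopy class is represented by $H_t=\mathrm{diag}(e^{2\pi it},1,1)$. Its inward points form the single set $c_1\times\{1/2\}$, which is as in (ii), so both equal $1$.
\end{proof}

\end{document}
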